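# Unsupervised learning of binary vectors from covariant summaries: a semicircle law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the learning of a binary direction $\boldsymbol B\in\{-1,+1\}^N$ from $\alpha N$ patterns in two stages. A learner who ignores the coordinate axes condenses the data into $k$ vectors, and an arbitrary decoder then uses the knowledge that $\boldsymbol B$ is binary. For a general smooth pattern distribution and large $\alpha$, we determine the performance of the best such pair. If $k/N\to\kappa$, its number of wrong components exceeds that of the best binary vector by the factor $\exp[Lv(\kappa)/2]$. Here $L$ depends only on the distribution and vanishes only in the linear case, while $v(\kappa)$ is the second moment left in the semicircle law when tails of total mass $\kappa$ are removed. The optimal probability of perfect learning is raised to a power equal to the same factor. The optimum is reached by keeping the maximum likelihood vector together with its stiffest and softest modes. At finite $\alpha$, we show that $o(N)$ vectors are no better than a single clipped vector computed from slightly more patterns. The replica method is not used.

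## 1 Introduction

A discrete inference problem is often attacked by solving a continuous relaxation first and imposing the discrete constraint afterwards. Whatever the first stage discards is lost to the second. The purpose of this paper is to compute the unavoidable part of this loss in a standard model of unsupervised learning [1–4].

The data are $p=\alpha N$ independent patterns $D=\{\xi^\mu\}$ in $\mathbb R^N$, with $\alpha\ge1$. The vector $\boldsymbol B$ is uniform on $\{-1,+1\}^N$, and we write $\theta=\boldsymbol B/\sqrt N$. Each pattern is $\xi=b\,\theta+z$, where $z$ is standard Gaussian in $\theta^\perp$ and $b$ is independent of $z$, with density

$$\mathcal P(b)=(2\pi)^{-1/2}\exp\{-b^2/2-U(b)\}.\tag{1}$$

We assume that $U$ is not constant, that its derivatives of orders two to four are bounded and continuous, and that $b$ has all moments. This covers finite Gaussian mixtures with a common variance. It also covers the *Gaussian scenario* [3,4], in which $b$ is normal with mean $B$ and variance $1-A$. Denoting averages over (1) by brackets, we define

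$$I=\langle U'^2\rangle=\langle U''-bU'\rangle,\qquad L=\langle U''^2\rangle/I,\qquad \gamma=\alpha I.\tag{2}$$

The two expressions for $I$ agree by partial integration.

Copelli and Van den Broeck [4] used the replica method to compare the *best binary* vector with the one obtained by *clipping* (taking the signs of) the optimal spherical vector, a technique analysed in [5]. They found clipping to be suboptimal, except for linear $U$ and in asymptotic limits, one of which is $\alpha\to\infty$. Their spherical learner, however, hands over only one vector. We ask: *if it may hand over $k$ vectors, which should they be, and how large must $k$ be for the best binary performance to be recoverable?*

We have not found this question in the literature. In related spiked models, clipped eigenvectors are known to attain the optimal error exponent and the threshold for perfect learning [6,7], at a precision that does not resolve constant factors. At fixed signal strength their error is known exactly [8], and it can be reduced by message passing, which returns to the data [9]. A Poisson law for the errors of one particular relaxation was obtained in [10]. Lower bounds for rotation-invariant algorithms [11,12] apply to *all* such algorithms, but do not allow a second stage that knows the axes. The closest idea is the loss of information of maximum likelihood, studied in fixed dimension by Fisher, Rao and Efron, and its recovery from the observed Hessian [13]. The constant $L$ is the counterpart of Efron's squared curvature.

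Section 2 defines the problem and states the results. Large and finite loads $\alpha$ are treated in sections 3 and 4. Section 5 is devoted to the Gaussian scenario and section 6 to our conclusions. Estimates on the likelihood are proved in the appendix.

## 2 Covariant learning

### 2.1 General results

A *covariant summary* consists of $k$ vectors $u^i(D)$ and any number of scalars $s(D)$, such that $u^i(OD)=Ou^i(D)$ and $s(OD)=s(D)$ for every rotation $O$. An independent random seed is allowed, and we condition on it. Minimizers of cost functions $\sum_\mu V(x\cdot\xi^\mu)$ on the sphere, spherical Bayesian vectors and principal components are all examples.

A *decoder* is any map from the summary to a binary vector $\hat{\boldsymbol B}$. As in [4], performance is measured by the absolute overlap. Equivalently, we count wrong components up to a global sign:

$$\mathcal E=\tfrac12\big(N-|\hat{\boldsymbol B}\cdot\boldsymbol B|\big).$$

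Let $\mathrm{err}_k$ be the infimum of $\mathbb E\,\mathcal E/N$ over summaries and decoders. Since $N$ vectors can convey all the data, $\mathrm{err}_N$ is the error of the best binary vector.

Let $H(x)$ be the standard Gaussian tail, and $\sigma$ the semicircle law on $[-2,2]$. Define $t_\kappa\in[0,2]$ and $v(\kappa)$ by

$$\int_{-t_\kappa}^{t_\kappa}d\sigma=1-\kappa,\qquad v(\kappa)=\int_{-t_\kappa}^{t_\kappa}x^2\,d\sigma(x).\tag{3}$$

Explicitly, $1-\kappa=(\omega+\sin\omega)/\pi$ and $v=(\omega-\sin\omega\cos\omega)/\pi$, with $0\le\omega\le\pi$. Thus $v$ decreases strictly from $v(0)=1$ to $v(1)=0$.

The optimal learner is built from the cost function

$$h(x)=\frac1N\sum_\mu U(x\cdot\xi^\mu).$$

Its minimizer $J$ on the unit sphere is the maximum likelihood vector. With $\Pi_x=1-xx^{T}$, the Hessian on the sphere and its rescaled version at $J$ are

$$K(x)=\Pi_x\big[\nabla^2h(x)-x\cdot\nabla h(x)\big]\Pi_x,\qquad G=\gamma^{-1/2}\big[K(J)-\gamma\Pi_J\big].$$

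The learner keeps $J$ and the $k-1$ eigenvectors of $G$ in $J^\perp$ whose eigenvalues are largest in modulus, together with these eigenvalues. If $\tilde G$ is the corresponding part of $G$, the decoder returns

$$\hat{\boldsymbol B}=\mathrm{clip}\big(\sqrt N J-M\,\mathrm{clip}(J)\big),\qquad M=\gamma^{-1/2}\big(\tilde G-N^{-1}\mathrm{tr}\,\tilde G\big).\tag{4}$$

The trace plays the role of an Onsager reaction term. For $k=1$, eq. (4) is plain clipping.

**Theorem 1.** *Let $N\to\infty$ and $\alpha\to\infty$ with $\alpha=O(\log N)$. Let $1\le k\le N$ and $k/N\to\kappa\in[0,1]$. Then*

$$\mathrm{err}_k=(1+o(1))\;e^{Lv(\kappa)/2}\,H(\sqrt\gamma).\tag{5}$$

*If moreover $NH(\sqrt\gamma)\to\nu\in(0,\infty)$, the largest possible probability of perfect learning, $\mathcal E=0$, tends to*

$$\exp\big\{-\nu\,e^{Lv(\kappa)/2}\big\}.\tag{6}$$

*Both optima are attained by (4). In the second situation its number of errors is asymptotically Poisson.*

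Since $\alpha$ may diverge arbitrarily slowly, eq. (5) also holds when $N\to\infty$ is taken first and $\alpha\to\infty$ afterwards. Hence, for nonlinear $U$ and $\kappa<1$, the best binary performance is out of reach at every sufficiently large fixed load. We will repeatedly use that, for bounded $c$,

$$H(\sqrt{\gamma-c})=(1+o(1))\,e^{c/2}H(\sqrt\gamma).$$

In particular, eq. (5) says that the summary wastes $v(\kappa)LN/I$ patterns.

**Theorem 2.** *Let $\alpha\ge1$ and $\delta>0$ be fixed, and let $1\le k=o(N)$.*

*(a) There is a single covariant vector, computed from $(\alpha+\delta)N$ patterns, whose clipping satisfies $\mathbb E\,\mathcal E/N\le\mathrm{err}_k+o(1)$, with $\mathrm{err}_k$ evaluated at load $\alpha$.*

*(b) In the Gaussian scenario with $B=0$, putting $\alpha_G=A^{-2}$,*

$$\mathrm{err}_k\to H\Big(\sqrt{I\,(\alpha-\alpha_G)_+}\Big).\tag{7}$$

### 2.2 Consequences of symmetry

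Apply the Gram–Schmidt procedure to the first $N-1$ patterns and complete the result to a positively oriented frame. This gives $D=OD_0$, with $O\in SO(N)$ and $D_0$ invariant. Covariant vectors are those of the form $Ou(D_0)$. We resolve all ties and signs, for instance in the definition of $J$, in terms of $D_0$.

For lower bounds we may enlarge the summary. We therefore take it to be $T=(D_0,\text{ an orthonormal basis of }S)$, where $S$ is a covariant subspace of fixed dimension. Let $P$ be the projector on $S$, and $P'=1-P$.

The data sets compatible with $T$ are the $QD$ with $Q\in SO(S^\perp)$. For standard Gaussian patterns, $O$ is Haar distributed and independent of $D_0$. Relative to that law, our data have density $e^{-Nh(\theta)}$. The likelihood of $T$ is thus the Haar integral

$$\mathcal Z(\theta)=\int dQ\;e^{-Nh(Q^T\theta)}.\tag{8}$$

Given $T$ and $\theta$, the data are distributed as $QD$, where

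$$Q\ \text{ has law }\ e^{-Nh(Q^T\theta)}\,dQ/\mathcal Z(\theta).\tag{9}$$

Let $\theta^j$ be $\theta$ with its $j$-th sign reversed, and put $\rho_j=\mathcal Z(\theta^j)/\mathcal Z(\theta)$. We use the familiar device of revealing the other components (see e.g. [7]). Any guess of $B_j$ based on $T$ and on the $B_i$, $i\ne j$, is wrong with probability at least

$$\tfrac12\,\mathbb E\min(1,\rho_j)\ \ge\ \mathbb P(\rho_j>1).\tag{10}$$

We say that an event holds with *overwhelming probability* if it fails with probability $O(N^{-r})$ for every $r$.

Let $y(D,\theta)$ be covariant under joint rotations of $D$ and $\theta$, and put $y_\perp=\Pi_\theta y$. The direction of $y_\perp$ is uniform in $\theta^\perp$ and independent of all jointly invariant scalars, as exploited in [5]. We represent it by a projected and normalized Gaussian vector. This gives independent standard normal variables $g_j$, independent of the invariants, such that with overwhelming probability

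$$\sqrt N B_jy_j=y\cdot\theta+|y_\perp|\big(g_j+O(N^{-1/3})\big)\quad\text{for all }j.\tag{11}$$

Finally, we recall concentration on the rotation group [14]. Consider a function on $SO(n)$, or on a product of two copies, that is $\lambda$-Lipschitz in the Hilbert–Schmidt norm. It deviates from its Haar mean by more than $t$ with probability at most

$$2\exp(-cnt^2/\lambda^2).\tag{12}$$

## 3 Large loads

In this section and in the appendix we work under the hypotheses of Theorem 1, with $\boldsymbol B$ fixed, and abbreviate $v=v(\kappa)$. Unless a probability is specified, estimates hold with overwhelming probability. For an $o(1)$ term, this means that it is smaller than any fixed $\epsilon$ with overwhelming probability. The exceptional events are negligible because $H(\sqrt\gamma)\ge N^{-C}$. Vectors and matrices are measured in the Euclidean and operator norms.

If $U$ is even, we orient $J$ in the analysis so that $J\cdot\theta\ge0$. This changes neither $G$ nor $\mathcal E$.

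### 3.1 Asymptotics of the likelihood

Define the score and the rescaled error of $J$:

$$w=-\Pi_\theta\nabla h(\theta),\qquad d=\sqrt\gamma\,\Pi_J\theta.$$

The following facts are proved in the appendix.

* **(P1)** $|w|^2=\gamma+o(1)$, $|d|=1+o(1)$ and $|J-\theta|=O(\gamma^{-1/2})$.
* **(P2)** $h$ varies by $o(1)$ on the set of unit vectors $x$ with $x\cdot J=\theta\cdot J$.
* **(P3)** $\|G\|\le C$, and the spectral distribution of $G$ tends to the semicircle law of variance $L$.
* **(P4)** $w=\gamma J_\perp-Gd+o(1)$.
* **(P5)** $N[h(\theta^j)-h(\theta)]=2(\gamma+\sqrt NB_jw_j)+o(1)$ for all $j$.

Suppose that $J\in S$ and $\dim S^\perp\ge cN$. By (P2), the density in (9) is at most $e^{o(N)}$, which cannot compete with (12). We conclude:

**(R)** *If $Q$, or an independent pair $Q_1,Q_2$, is drawn from (9), then any $O(1)$-Lipschitz function of it equals its Haar mean up to $o(1)$.*

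Take in particular $S=\mathbb RJ$. Let $F(D)=\Pi_JF\Pi_J$ be a covariant symmetric matrix of norm $O(1)$. Replacing $D$ by $QD$ preserves the law of the data, fixes $d$ and turns $F$ into $QFQ^T$. Hence (R) gives

$$d\cdot Fd=N^{-1}\mathrm{tr}\,F+o(1).\tag{13}$$

### 3.2 The Bayesian bound

Let $\kappa<1$. We enlarge the summary so that $J\in S$ and $n=\dim S^\perp=N-k-1$. With $\theta$ fixed, define

$$m=\mathbb E[w\,|\,T],\qquad \ell=\mathbb E\big[|w-m|^2\,\big|\,T\big].$$

The mean of $\ell$ is the Fisher information per component that the summary discards.

**The lost information.** Draw $Q_1,Q_2$ independently from (9), and let $w^1,w^2$ be the scores of the two replicas $Q_1D,Q_2D$. The replicas share $J$ and $d$, so (P4) gives

$$w^1-w^2=-(Q_1GQ_1^T-Q_2GQ_2^T)\,d+o(1).$$

By (R), $|w^1-w^2|^2=2\ell_0+o(1)$, where $\ell_0$ is the total Haar variance of the vector $QGQ^Td$. The Haar mean of $QGQ^T$ is $PGP+n^{-1}\mathrm{tr}(P'G)P'$. The Haar mean of $|GQ^Td|^2$ is $|GPd|^2+n^{-1}|P'd|^2\,\mathrm{tr}(P'G^2)$. Therefore

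$$\ell_0=|P'GPd|^2+\frac{|P'd|^2}{n}\,\min_{a\in\mathbb R}\mathrm{tr}\,P'(G-a)^2.\tag{14}$$

The moments of $|w|$ are bounded by powers of $\gamma$, so our estimates survive conditional averaging. Averaging $|w^1-w^2|^2$ over one replica and then over both gives $\ell=\ell_0+o(1)\le C$ and

$$|w^1-m|^2=\ell+o(1),\qquad (w^1-m)\cdot(w^2-m)=o(1).\tag{15}$$

Combining this with $|w|^2=\gamma+o(1)$, we also get

$$|m|^2=\gamma-\ell+o(1),\qquad m\cdot(w^1-m)=o(1).\tag{16}$$

The same relations hold for $w^2$.

Eq. (13) shows that $|P'd|^2=n/N+o(1)$. Moreover, for $t=\sqrt L\,t_\kappa$ and every $a$,

$$\mathrm{tr}\,P'(G-a)^2\ \ge\ nt^2-\mathrm{tr}\big[t^2-(G-a)^2\big]_+.$$

By (P3), the last trace divided by $N$ tends to $\int[t^2-(\sqrt Lx-a)^2]_+\,d\sigma(x)$, uniformly in $a$. A convolution of even unimodal functions is largest at the origin. Here its value at $a=0$ is $t^2(1-\kappa)-Lv$. We obtain

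$$\ell\ \ge\ Lv-o(1).\tag{17}$$

For $\kappa=1$ we give the decoder all the data. Then $m=w$ and $\ell=0$, so (15)–(17) hold trivially.

**From information to errors.** Put $X_j=\sqrt NB_jm_j$ and $Y_j=\sqrt NB_j(w-m)_j$. From (8) and (9),

$$\rho_j=\mathbb E\big[e^{-N[h(\theta^j)-h(\theta)]}\,\big|\,T\big],\tag{18}$$

and by (P5) the exponent is $-2(\gamma+X_j+Y_j)+o(1)$. Fix $\epsilon>0$ and consider the event

$$\mathcal A_j=\{-2\gamma\le X_j\le-\gamma+\ell-\epsilon\},$$

which is determined by $T$. Apply (11) to $m$. By (16) and (17), $\mathbb P(\mathcal A_j)=O(H(\sqrt\gamma))$. Furthermore, with overwhelming probability $\mathcal A_j$ is implied by

$$\mathcal A'_j=\Big\{-\tfrac32\sqrt\gamma\le g_j\le-\sqrt{\gamma-Lv+3\epsilon}\Big\}.$$

The events $\mathcal A_j'$ are independent, and

$$\mathbb P(\mathcal A_j')=(1+o(1))\,e^{(Lv-3\epsilon)/2}H(\sqrt\gamma).\tag{19}$$

We now show that on $\mathcal A_j$ the variable $Y_j$ is nearly Gaussian given $T$, using the two-replica argument for random projections [15]. Condition on $m$, $\ell$ and the scalar products of $m,w^1,w^2$. The parts of $w^1,w^2$ orthogonal to $m$ and $\theta$ are then uniformly rotated in a space of dimension $N-2$. On $\mathcal A_j$, the $j$-th basis vector $e_j$ has a projection of length $1-o(1)$ on that space. The part of $w^1-m$ along $m$ contributes $X_j\,m\cdot(w^1-m)/|m|^2=o(1)$ to $Y_j^1$, by (16), and likewise for the second replica. By (15), the conditional law of $(Y_j^1,Y_j^2)$ is therefore uniformly close to that of two independent centred normal variables of variance $\ell$.

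Let $f$ be bounded and Lipschitz, and let $\bar f(\ell)$ be its mean under this normal law. Since $\mathbb E[f(Y_j)|T]^2=\mathbb E[f(Y^1_j)f(Y_j^2)|T]$, it follows that

$$\mathbb E\Big[\mathbf 1_{\mathcal A_j}\big(\mathbb E[f(Y_j)|T]-\bar f(\ell)\big)^2\Big]=o\big(H(\sqrt\gamma)\big).$$

Choose $f(y)=\min(e^{-2y},\tau)$, with $\tau$ so large that $\bar f(\ell)\ge e^{2\ell-\epsilon/2}$ for all $\ell\le C$. In (18), keep only the event on which (P5) holds. On $\mathcal A_j$, outside an event of probability $o(H(\sqrt\gamma))$, we find

$$\rho_j\ge e^{-2(\gamma+X_j)}e^{2\ell-\epsilon}\ge e^{\epsilon}.$$

Thus, uniformly in $j$ and $\boldsymbol B$,

$$\mathbb P(\mathcal A'_j,\ \rho_j\le1)=o\big(H(\sqrt\gamma)\big).\tag{20}$$

**The mean number of errors.** By (P1), $\mathrm{clip}(J)$ has $O(N/\gamma)$ wrong components. Replace the output of the decoder by $\mathrm{clip}(J)$ whenever it differs from both $\pm\mathrm{clip}(J)$ in more than $N/4$ places. With overwhelming probability this does not increase $\mathcal E$, and it ensures that $|\hat{\boldsymbol B}\cdot\boldsymbol B|\ge2$. In that case $\mathcal E$ is the number of $j$ for which the guess $\hat B_j\,\mathrm{sign}(\sum_{i\neq j}\hat B_iB_i)$ is wrong. Eqs. (10), (19) and (20), followed by $\epsilon\to0$, give the lower bound in (5).

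**Perfect learning.** If $U$ is even, so is $\mathcal Z$, and the best decoder selects a pair $\pm\hat{\boldsymbol B}$ maximizing $\mathcal Z$. If $U$ is not even, (P1) allows the global sign to be read from $J$, and up to $o(1)$ the best decoder again maximizes $\mathcal Z$. In both cases the probability of success is at most $\mathbb P(\rho_j\le1\text{ for all }j)+o(1)$.

When $NH(\sqrt\gamma)\to\nu$, we sum (20) over $j$. The probability of success is then at most the probability that no $\mathcal A_j'$ occurs, plus $o(1)$. By (19), no decoder can exceed (6).

### 3.3 Saturating the bound

We first study the idealized vector $y=J-M\theta$, and afterwards replace $\theta$ by its clipped estimate. Note that $\|M\|=O(\gamma^{-1/2})$, so $y\cdot\theta=1+o(1)$. By (11), the relevant quantity is the ratio $(y\cdot\theta)^2/|y_\perp|^2$. It is of order $\gamma$, and we need it up to $o(1)$. The following identity provides this precision.

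**An identity.** Let $\theta$ be uniform on the sphere for the moment, so that its posterior density is proportional to $e^{-Nh(\theta)}$. Regard $y_\perp$ as a vector field in $\theta$, and put

$$\Xi=y_\perp\cdot w+N^{-1}\mathrm{div}\,y_\perp.$$

Partial integration on the sphere gives, for integer $q\ge1$,

$$\mathbb E\,\Xi^{2q}=-\frac{2q-1}N\,\mathbb E\big[\Xi^{2q-2}\,y_\perp\cdot\nabla\Xi\big].$$

Since $\mathrm{tr}\,M=0$, we have $\mathrm{div}\,y_\perp=\theta\cdot M\theta-(N-1)\,y\cdot\theta$. Hence $|y_\perp\cdot\nabla\Xi|$ is bounded by a fixed polynomial in $\gamma$ and $\|N^{-1}\sum_\mu\xi^\mu\xi^{\mu T}\|$, and the $L^q$ norms of the latter are $O(\gamma)$. Hölder's inequality yields $\|\Xi\|_{2q}^2\le C_q\gamma^C/N$.

By covariance, the law of $\Xi$ is the same for every fixed $\theta$. The argument applies to each of the two choices $\pm J$, which takes care of our orientation convention. Thus

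$$y\cdot\theta=y_\perp\cdot w+O(N^{-1/3}).\tag{21}$$

**The signal-to-noise ratio.** We have $\sqrt\gamma\,\tilde G\theta=\tilde Gd$ and $\theta\cdot\tilde Gd=o(1)$. Therefore $\gamma y_\perp=\gamma J_\perp-\tilde Gd+o(1)$, and (P1) and (P4) give

$$w-\gamma y_\perp=-(G-\tilde G)d+o(1),\qquad \sqrt\gamma\,y_\perp=-d+o(1).$$

The squared distance from $w$ to the line $\mathbb Ry_\perp$ is consequently

$$|(G-\tilde G)d|^2-\big[d\cdot(G-\tilde G)d\big]^2+o(1)=Lv+o(1),$$

where we used (13) and (P3). By (21) and Pythagoras' theorem,

$$\frac{(y\cdot\theta)^2}{|y_\perp|^2}=\frac{(y_\perp\cdot w)^2}{|y_\perp|^2}+o(1)=\gamma-Lv+o(1).\tag{22}$$

**Removing the idealization.** Put $u=\theta-\mathrm{clip}(J)/\sqrt N$, so that the decoder clips $y+Mu$. Apply (11) to $J$. Every wrong component of $\mathrm{clip}(J)$ has a Gaussian variable below $-\sqrt\gamma/2$, so Hoeffding's inequality gives $|u|^2=O(\gamma^{-3})$. Also, the projection of $e_j$ on $\mathrm{span}(J,\theta)$ has length $O(\sqrt{\gamma/N})$, except with probability $O(e^{-\gamma})$.

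A Haar rotation $Q$ fixing $J$ and $\theta$ preserves $u$ and the law of the data. The function $e_j\cdot QMQ^Tu$ is $2\|M\||u|$-Lipschitz. Because $\mathrm{tr}\,M=0$, its Haar mean is $O(\|M\||u|\sqrt{\gamma/N})$. By (12),

$$\sqrt N\,|(Mu)_j|\le C\sqrt\gamma\,\|M\|\,|u|=O(\gamma^{-3/2}),$$

except with probability $O(e^{-\gamma})=o(H(\sqrt\gamma))$.

Now apply (11) to $y$ and use (22). Outside the same exceptional event,

$$\sqrt NB_j(y+Mu)_j=|y_\perp|\Big(\sqrt{\gamma-Lv}+g_j+o(\gamma^{-1/2})\Big).$$

An interval of length $o(\gamma^{-1/2})$ around $-\sqrt{\gamma-Lv}$ has Gaussian measure $o(H(\sqrt\gamma))$. So the number of wrong components differs, by $o(NH(\sqrt\gamma))$ in mean, from a binomial variable with parameters $N$ and $H(\sqrt{\gamma-Lv})$. This gives the upper bound in (5), the Poisson law and the attainment of (6). Theorem 1 is proved.

## 4 Finite loads

We now fix $\alpha$ and let $k=\dim S=o(N)$, with orthonormal basis $u^1,\dots,u^k$. Random $o(1)$ terms are understood in probability. Put

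$$a=P\theta,\qquad q=|a|^2,\qquad \psi(q)=H\big(\sqrt{q/(1-q)}\big).$$

We first show that every decoder satisfies

$$\mathbb E\,\mathcal E/N\ \ge\ \mathbb E\,\psi(q)-o(1).\tag{23}$$

The likelihood (8) is the average of $\exp[-Nh(a+\sqrt{1-|a|^2}\,u)]$ over unit vectors $u\in S^\perp$, so it depends on $\theta$ only through $a$. Let $\theta$ be uniform on the sphere for the moment. The posterior density of $a$ is

$$\pi(a)\propto \mathcal Z(a)\,(1-|a|^2)^{(N-k-2)/2}.\tag{24}$$

With probability $1-o(1)$, the invariant $\|N^{-1}\sum_\mu\xi^\mu\xi^{\mu T}\|$ is at most a constant. Then $h$ and its first two derivatives are bounded on the unit ball, and $\pi$ is at most $e^{CN}$ times the prior density. For a small enough $c>0$, it follows that $q\le1-c$ with probability $1-o(1)$. Let $\mathcal G$ be the intersection of these two events.

A lower bound on the Hessian of a log-density is preserved under mixing. Hence $\nabla^2\ln\pi\ge-CN$ on $|a|^2\le1-c/2$. On $\mathcal G$, for small $\eta\in S$,

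$$\pi(a+\eta)/\pi(a)\ge\exp\big\{\eta\cdot\nabla\ln\pi(a)-CN|\eta|^2\big\}.\tag{25}$$

For fixed $\eta$, the left side has posterior mean at most one. Take $\eta=N^{-1}\sum_i\pm u^i$, average over the signs, and use $\prod_i\cosh x_i\ge1+|x|^2/2$. This gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(1+\frac{|\nabla\ln\pi(a)|^2}{2N^2}\Big)\Big]\le e^{Ck/N}\to1,$$

so $|\nabla\ln\pi(a)|=o(N)$. These statements concern invariants, so they also hold for each binary $\theta$.

Choose $j$ uniformly. Reversing the $j$-th sign shifts $a$ by $\eta=-2B_jPe_j/\sqrt N$. The averages over $j$ of $N|\eta|^2$ and $(\eta\cdot\nabla\ln\pi)^2$ are $4k/N$ and $4|\nabla\ln\pi|^2/N^2$. The right side of (25) is thus $1+o(1)$, and only the prior factor in (24) remains:

$$\ln\rho_j\ \ge\ -\frac{2\sqrt NB_ja_j}{1-q}-o(1)=-2(s^2+sg_j)-o(1),\qquad s^2=\frac q{1-q}.$$

Here we applied (11) to $a$, for which $a\cdot\theta=q$ and $|a_\perp|^2=q(1-q)$. The expression $-2(s^2+sg_j)$ is the log-likelihood ratio of a binary Gaussian channel with error probability $H(s)$. The left side of (10), averaged over $j$, is therefore at least $\mathbb E\psi(q)-o(1)$.

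To handle the global sign, let $f(x)=\max(-1,\min(1,x/\epsilon))$. Guess $B_j$ at random, with mean $\hat B_jf(N^{-1}\sum_{i\ne j}\hat B_iB_i)$. These guesses have average error at most $\mathbb E\mathcal E/N+\epsilon+o(1)$. This proves (23).

**Proof of Theorem 2(a).** The Gaussian law is determined by its moments and $U$ is not constant. So some Hermite polynomial of degree $r\ge1$ has $c_r=\langle\mathrm{He}_r(b)\rangle\ne0$. For a fresh pattern and a unit vector $x$,

$$\mathbb E\,\mathrm{He}_r(x\cdot\xi)=c_r(x\cdot\theta)^r.$$

Truncate $\mathrm{He}_r$ to a bounded Lipschitz function, changing these means by at most $\epsilon$. Its empirical mean over $\delta N\gg k$ fresh patterns converges uniformly on the unit sphere of $S$, by Hoeffding's inequality on a net.

Let $x$ maximize the modulus of this empirical mean. It is a covariant vector, and $|x\cdot\theta|^r\ge q^{r/2}-2\epsilon/|c_r|-o(1)$. Letting $\epsilon\to0$ slowly gives $(x\cdot\theta)^2=q-o(1)$. By (11), clipping $x$ has mean error rate at most $\mathbb E\psi(q)+o(1)$. Comparison with (23), for a nearly optimal summary and decoder, finishes the proof.

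## 5 The Gaussian scenario

Here $U''=A/(1-A)$, and eq. (2) becomes

$$I=B^2+\frac{A^2}{1-A},\qquad L=\frac{A^2}{(1-A)\,[A^2+B^2(1-A)]}.$$

### 5.1 The biased case

For $A=0$ and $B\neq0$ we have $L=0$. This agrees with the observation in [4] that the clipped Hebbian vector is the best binary one.

For any $A\ne0$, clipping $J$ leaves $e^{L/2}$ times as many wrong components as the best binary vector. The asymptotic equality noted in [4] thus holds for the overlaps and for the error exponents, but not for the number of errors. This value for $k=1$ can also be extracted from the replica equations of [4], by expanding them one order further. Theorem 1 proves it and shows that no other choice of $o(N)$ vectors, however decoded, improves on it.

### 5.2 The unbiased case

For $B=0$, the vector $J$ is the principal component of largest variance if $A<0$, and of smallest variance if $A>0$. We use a standard result on spiked covariance matrices [16]. For fixed $\alpha>\alpha_G$, the eigenvalue of $J$ is separated from the rest of the spectrum by a positive gap, with probability tending to one, and

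$$(J\cdot\theta)^2\to q_0=\frac{\alpha A^2-1}{\alpha A^2-A}.$$

Note that $q_0/(1-q_0)=I(\alpha-\alpha_G)$.

**Proof of Theorem 2(b).** Let $\alpha>\alpha_G$. In the basis of principal components, the spherical posterior is proportional to $\exp(N\sum_i\lambda_ix_i^2/2)$, where $x_1=J\cdot\theta$ and $\lambda_1-\lambda_i\ge c$ for $i>1$. Partial integration along rotations of the $(1,i)$ plane gives, for posterior averages,

$$N(\lambda_1-\lambda_i)\,\mathbb E[x_1^2x_i^2]=\mathbb E[x_1^2-x_i^2]\le1.$$

The mixed moments $\mathbb E[x_1^2x_ix_l]$ with $i\neq l$ vanish by symmetry. Enlarge $S$ so that it contains $J$. The posterior mean of $x_1^2(q-x_1^2)$ is then at most $k/(cN)$, so $q\to q_0$. By (23), $\mathrm{err}_k\ge\psi(q_0)-o(1)$, and by (11) clipping $J$ attains this value.

Finally, $\mathrm{err}_k$ is at most $1/2$ and does not increase with $\alpha$, since patterns may be ignored. The case $\alpha\le\alpha_G$ follows by letting the load decrease to $\alpha_G$. This proves (7).

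In particular, the first order transition that [4] predicts below $\alpha_G$ for $A>0.808$ is invisible to every summary of $o(N)$ vectors.

In this scenario $L/I=\alpha_G$, which is the threshold for retarded learning. Theorem 1 then takes the form

$$\mathrm{err}_k\sim H\Big(\sqrt{I\,[\alpha-v(\kappa)\,\alpha_G]}\Big).$$

The best binary vector eventually profits from the $\alpha_GN$ patterns presented before learning sets in. A covariant summary loses a fraction $v(\kappa)$ of them for good. The table gives the factor $e^{Lv(\kappa)/2}$ for three values of $A$ considered in [4].

| $\kappa$ | $v(\kappa)$ | $A=-0.6$ | $A=0.6$ | $A=0.85$ |
|---|---|---|---|---|
| 0 | 1 | 1.37 | 3.49 | 28.0 |
| 0.1 | 0.686 | 1.24 | 2.36 | 9.9 |
| 0.5 | 0.106 | 1.03 | 1.14 | 1.43 |

For $A=0.6$, at the load where perfect learning is possible with probability $1/2$, no summary of $o(N)$ vectors allows a limiting probability above $2^{-3.49}\simeq0.09$.

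The eigenvectors of $G$ are here the remaining principal components. The optimal learner therefore keeps about $\kappa N/2$ of them from *each* end of the spectrum, a selection reminiscent of extreme components analysis [17]. The customary choice of one end only is strictly worse. For $\kappa=1/2$, eq. (14) shows that it raises the lower bound from $v=0.106$ to $\frac12(1-64/9\pi^2)\simeq0.140$.

## 6 Conclusions

We have determined how much is lost by postponing the use of the binary constraint. Among summaries of $o(N)$ vectors, clipping a single vector is essentially optimal at every load. At large loads it nevertheless leaves $e^{L/2}$ times too many errors. The missing information is spread over all the modes of the Hessian, in proportion to the squared distance of their eigenvalues from the centre of the spectrum. Recovering any fixed part of it takes an extensive number of vectors, and recovering all of it takes $N-o(N)$, unless $U$ is linear.

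We have not determined the optimum when $\alpha$ is finite and $\kappa>0$. We also make no claim about the cost of finding $J$ for a general $U$. For quadratic $U$, the whole procedure (4) reduces to linear algebra.

## Appendix

We prove (P1)–(P5). A bar denotes the average over the $p$ patterns. For fixed polynomially bounded functions of $b$ and of one coordinate of $z$, such averages are within $N^{-1/3}$ of their expectations, by moment bounds. The standard inequalities used below can be found in [18].

**Uniform bounds on projections.** On $\mathbb R^p$ consider the norm

$$\|X\|_*=\inf\Big\{\big(\overline{X_1^4}\big)^{1/4}+\big(\alpha\,\overline{X_2^2}\big)^{1/2}:\ X=X_1+X_2\Big\}.$$

It is at most $N^{-1/2}$ times the Euclidean norm. For a standard Gaussian $p\times(N-1)$ matrix $Z$ and a standard Gaussian vector $g\in\mathbb R^p$, Chevet's inequality gives

$$\mathbb E\sup_{|u|=1}\|Zu\|_*\le C\big(\mathbb E\|g\|_*+N^{-1/2}\sqrt N\big)\le C.$$

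Combine this with Gaussian concentration and with $\overline{b^4}\le C$. Simultaneously for all unit $u$, the projections $X=u\cdot\xi$ then split as $X_1+X_2$, with $\overline{X_1^4}\le C$ and $\overline{X_2^2}\le C/\alpha$.

Let $\phi_r(X)=X^2\min(1,r|X|)$. For $\tau\ge1$, distinguishing which of $|X_1|,|X_2|$ is larger shows that $\phi_r(X)\mathbf 1_{|X|>\tau}\le16rX_1^4/\tau+4X_2^2$. Hence, for all $r>0$,

$$\overline{\phi_r(X)\mathbf 1_{|X|>\tau}}\le C\Big(\frac r\tau+\frac1\alpha\Big),\qquad \overline{\phi_r(X)}\le C\Big(r+\frac1\alpha\Big).\tag{A1}$$

We also need a uniform law of large numbers. For a fixed bounded Lipschitz function of three projections, the empirical mean is within $o(1)$ of the expectation, uniformly in the three unit vectors. This follows from Hoeffding's inequality on an $\epsilon$-net of size $(3/\epsilon)^{3N}$, since $p/N\to\infty$ and $\overline{X^2}\le C$.

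**Derivatives at $\theta$.** Given the $b_\mu$, the vector $w=-\alpha\,\overline{U'(b)z}$ is an isotropic Gaussian in $\theta^\perp$. Therefore $|w|^2=\gamma+o(1)$.

The pattern projections on $\theta^j$ are $b-2\zeta/\sqrt N$, with $\zeta=b/\sqrt N+B_jz_j$. Taylor expansion gives

$$N[h(\theta^j)-h(\theta)]=2\sqrt NB_jw_j+2\alpha\,\overline{U''\zeta^2-bU'}+O(\alpha N^{-1/2}).$$

In view of (2), this is (P5).

Define

$$G_0=\sum_\mu c_\mu\big(z^\mu z^{\mu T}-\Pi_\theta\big),\qquad c_\mu=\frac{U''(b_\mu)}{N\sqrt\gamma},$$

and condition on the $b_\mu$, for which $N\sum_\mu c_\mu^2=L+o(1)$. By Bernstein's inequality on a net, for any fixed weights $a_\mu$, with probability at least $1-2e^{-t}$,

$$\Big\|\sum_\mu a_\mu(z^\mu z^{\mu T}-\Pi_\theta)\Big\|\le C\max_\mu|a_\mu|\,\big(\sqrt{p(N+t)}+N+t\big).$$

Thus $\|G_0\|\le C$, its moments are bounded, and $N\sum_\mu c_\mu^2z^\mu z^{\mu T}=L\Pi_\theta+o(1)$. With traces taken in $\theta^\perp$, Gaussian partial integration gives

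$$\mathbb E\,\mathrm{tr}\,G_0^{q+1}=\sum_\mu c_\mu^2\sum_{i=0}^{q-1}\mathbb E\Big[\mathrm{tr}\,G_0^i\;\;z^\mu\cdot G_0^{q-1-i}z^\mu+z^\mu\cdot G_0^{q-1}z^\mu\Big].$$

The normalized traces $s_q$ of $G_0^q$ therefore obey $\mathbb Es_{q+1}=L\sum_i\mathbb E[s_is_{q-1-i}]+o(1)$, with $s_0=1$ and $\mathbb Es_1=0$.

Changing one $z^\mu$ is a perturbation of rank two, and moves the spectral distribution function by at most $2/(N-1)$. By McDiarmid's inequality, a deviation of size $\epsilon$ has probability at most $2e^{-c\epsilon^2N/\alpha}$. The recursion thus closes on the Catalan recursion, and $G_0$ obeys the semicircle law of variance $L$. (For constant weights this is the theorem of Bai and Yin [19].)

Put $W(x)=\nabla^2h(x)-x\cdot\nabla h(x)-\gamma$, so that $K(x)-\gamma\Pi_x=\Pi_xW(x)\Pi_x$. The mixed block $\alpha\,\overline{U''(b)bz}$ of $\nabla^2h(\theta)$ has norm $O(\sqrt\alpha)$. Using (2) again, we obtain

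$$\Pi_\theta W(\theta)\Pi_\theta=\sqrt\gamma\,G_0+o(1),\qquad W(\theta)=\beta\,\theta\theta^T+O(\sqrt\alpha),\tag{A2}$$

with a scalar $\beta=O(\alpha)$.

**Derivatives near $\theta$.** Let $x-\theta=ru'$ with $|u'|=1$. For a unit vector $u$, put $X=u'\cdot\xi$ and $Y=u\cdot\xi$. Then

$$u\cdot[\nabla^2h(x)-\nabla^2h(\theta)]u=\alpha\,\overline{[U''(b+rX)-U''(b)]\,Y^2}.\tag{A3}$$

The summand is at most $C[\phi_r(X)+\phi_r(Y)]$ in modulus, so (A3) is $O(\alpha r+1)$ by (A1). Integrating,

$$\nabla h(x)=\nabla h(\theta)+\nabla^2h(\theta)(x-\theta)+O(\alpha r^2+r).$$

For unit $x$ we have $x\cdot(x-\theta)=-\theta\cdot(x-\theta)=r^2/2$. With (A2), this gives $x\cdot\nabla h(x)=\theta\cdot\nabla h(\theta)+O(\alpha r^2+\sqrt\alpha\,r)$. Consequently $W(x)=\beta\theta\theta^T+O(\sqrt\alpha+\alpha r)$, and

$$\|K(x)-\gamma\Pi_x\|\le C(\sqrt\alpha+\alpha r).\tag{A4}$$

For $r=O(\alpha^{-1/2})$ and $u\perp\theta$ we need a sharper estimate. Let $\chi$ be the truncation to $[-\tau,\tau]$, with $\tau$ fixed. The summand in (A3) differs from $rU'''(b)\chi(X)\chi(Y)^2$ by at most

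$$Cr^2\tau^4+C\phi_r(X)\mathbf 1_{|X|>\tau}+C\phi_r(Y)\mathbf 1_{|Y|>\tau}.$$

The function $U'''(b)\chi(X)\chi(Y)^2$ is bounded and Lipschitz. It is odd in $z$ when $u'\perp\theta$, and here $u'\cdot\theta=-r/2$. Its expectation is thus $o(1)$, and so is its empirical mean, by the uniform law. By (A1), expression (A3) is at most $\sqrt\alpha\,(C/\tau+o(1))$ in modulus. Since $\tau$ is arbitrary, it is $o(\sqrt\alpha)$.

In this range of $r$ we also have $\Pi_xW(x)\Pi_x=\Pi_\theta W(x)\Pi_\theta+O(1)$, because $\Pi_x-\Pi_\theta$ and $\Pi_x\theta$ are $O(r)$. Hence, uniformly for $|x-\theta|=O(\alpha^{-1/2})$,

$$K(x)=\gamma\Pi_x+\sqrt\gamma\,\big(G_0+o(1)\big).\tag{A5}$$

**The maximum likelihood vector.** We have $|U(X)|\le C(1+X^2)$. By (A1) with $r=1$ and the uniform law, $h(x)/\alpha$ converges uniformly on the sphere to $\mathbb E\,U(x\cdot\xi)$. This is a continuous function of $x\cdot\theta$ that does not depend on $N$.

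Its excess over the value at $x=\theta$ is the relative entropy between the pattern laws with directions $\theta$ and $x$. The excess vanishes only if $U(x\cdot\xi)=U(\theta\cdot\xi)$ for all $\xi$. As $U$ is not constant, this forces $x=\theta$, or $x=-\theta$ with $U$ even. So the angle $\varphi$ between $\theta$ and $J$ is $o(1)$.

Along the geodesic $x(t)$ from $\theta$ to $J$, eq. (A4) bounds the second derivative of $h$ below by $\gamma/2$. Thus

$$0\ge h(J)-h(\theta)\ge-|w|\varphi+\gamma\varphi^2/4,$$

and $\varphi=O(\gamma^{-1/2})$. Eq. (A5) now gives $G=G_0+o(1)$, which proves (P3). It also gives $h(x)-h(J)=\gamma\varphi^2/2+o(1)$ for every $x$ at angle $\varphi$ from $J$, which is (P2).

Finally, the spherical gradient $V=\Pi_x\nabla h(x)$ satisfies $\dot V=K(x)\dot x-(V\cdot\dot x)x$ along the geodesic. It equals $-w$ at $\theta$ and vanishes at $J$, and $|V|=O(\gamma\varphi)$ in between. Integrate and apply $\Pi_\theta$. The second term contributes $O(\gamma\varphi^3)=o(1)$, and (A5) leaves

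$$w=\gamma J_\perp+\sqrt\gamma\,G(J-\theta)+o(1).$$

Since $GJ=0$, this is (P4). Taking norms gives $\gamma\sin\varphi=\sqrt\gamma+O(1)$. Hence $|d|=\sqrt\gamma\sin\varphi=1+o(1)$, which completes (P1).
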